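\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand\R{\mathbb{R}}
\renewcommand\cal{\mathcal}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Counting solutions in operator identification for quantum control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the pairs of norm at most $R$, made of a real free Hamiltonian and a real dipole moment with zero diagonal, that produce a given propagator under one fixed laser field. For $N$ levels there are $N^2$ unknowns, but the number of solutions, averaged over the targets, is always $O(R^{N(N+3)/2-1})$. For non-constant step fields in which no switch is mirrored by time reversal, we obtain an asymptotic law whose exponent depends only on $N$ and on the number of values of the field. It reaches the general bound as soon as there are $N+1$ values. Absolutely continuous fields never reach this bound. For two levels and one period of $\sin t$, the mean number of solutions is asymptotic to $16R^3\log R/(3\pi^2)$.
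\end{abstract}

\section{Introduction}

A laser field can be used to measure a quantum system as well as to steer it. Uniqueness in the resulting inverse problem is studied in~\cite{LB}, for observations recorded along time. Laurent, Rabitz, Salomon and Turinici~\cite{LRST} retain a single field and a single observation, the final propagator. They take the free Hamiltonian and the dipole moment real, the latter with zero diagonal, so that there are as many unknowns as equations. They study local inversion and compute solutions with Newton and continuation methods, which are developed further in~\cite{NSS}.

Such a square system has many solutions. For a constant generator, this is the aliasing caused by the branches of the matrix logarithm~\cite{Phillips}. Mean numbers of solutions are also known for systems of exponential sums, where they come from averaging over a torus~\cite{Sop}. We borrow this idea. In our problem, however, the eigenvectors move with the unknowns and the frequencies are algebraic functions of them, so that even the order of growth has to be found. We are not aware of an earlier count for a time-dependent field.

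In this paper, we ask how many pairs of norm at most $R$ explain the same experiment, and how this number depends on the field. For $N$ levels, its mean over the targets is $O(R^d)$ for every integrable field, where
\begin{equation}\label{eq:d}
d=\frac{N(N+3)}2-1 .
\end{equation}
For a step field with $k\ge2$ values and no mirrored switch (a generic condition, defined in Section~\ref{sec:step}), the mean is asymptotic to a positive multiple of $R^\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=\kappa(N,k)=\sum_{i=1}^N\min(i+1,k)-1 .
\end{equation}
The number of steps and their durations play no role in this exponent. It grows from $2N-1$ for $k=2$ to $d$ for $k\ge N+1$. Continuity of the field changes the picture: the mean is $o(R^d)$ for absolutely continuous fields. For two levels and $C^3$ fields with finitely many critical points it is $O(R^3\log R)$, and we compute the coefficient of $R^3\log R$ when all but finitely many values are taken at most twice.

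Section~\ref{sec:setting} defines the counting function and Section~\ref{sec:bound} gives the general bound. Step fields are treated in Section~\ref{sec:step} and smooth fields on two levels in Section~\ref{sec:smooth}. Section~\ref{sec:ex} contains examples.

We end with some notation. Throughout, $N\ge2$. We write $\cal U$ for the unitary group of size $N$, $\cal S_\R$ for the real symmetric matrices, $\cal S_\R^0$ for those with zero diagonal, and $\cal X=\cal S_\R\times\cal S^0_\R$. Matrices carry the norm $\|M\|^2=\tr(M^*M)/N$, the space $\cal X$ carries the Euclidean product norm, and $B_R$ is its closed ball of radius $R\ge 1$. The Haar probability on $\cal U$ is $dW$. The letter $C$ stands for constants that do not depend on $R$.

\section{Setting of the problem}\label{sec:setting}

Let $T>0$ and $\varepsilon\in L^1(0,T;\R)$. To $x=(H_0,\mu)\in\cal X$ we associate the solution of
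\begin{equation}\label{eq:schrod}
i\dot U(t)=[H_0+\varepsilon(t)\mu]U(t),\qquad U(0)=Id,
\end{equation}
and we put $\varphi(x)=U(T)$. Another initial state would only translate the target. Our objects of study are
\begin{align*}
Z(R,W)&=\#\{x\in B_R,\ \varphi(x)=W\},\\
\bar Z(R)&=\int_{\cal U}Z(R,W)\,dW .
\end{align*}
The map $\varphi$ is real analytic. As in~\cite{LRST}, its derivative in the direction $x'=(H_0',\mu')$ is given by
\begin{equation}\label{eq:diff}
\varphi(x)^*d\varphi(x)x'=-i\int_0^TU^*(H'_0+\varepsilon\mu')U\,dt ,
\end{equation}
so it is bounded independently of $x$. Both $\cal X$ and $\cal U$ have dimension $N^2$. Let $J=|\det d\varphi|$, and let $|\cal U|$ be the Riemannian volume of $\cal U$. For continuous $\chi$, the area formula reads
\begin{equation}\label{eq:area}
\int_{\cal U}\chi(W)Z(R,W)\,dW=\frac1{|\cal U|}\int_{B_R}\chi(\varphi(x))J(x)\,dx .
\end{equation}

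Equation~\eqref{eq:schrod} makes sense for any $\mu\in\cal S_\R$, and it has two symmetries. Conjugating $H_0$ and $\mu$ by an orthogonal matrix conjugates $U(T)$. Replacing $\varepsilon(t)$ by $\varepsilon(T-t)$ transposes $U(T)$. In particular, a field with $\varepsilon(t)=\varepsilon(T-t)$ only reaches symmetric matrices, and then $\bar Z=0$.

We shall often use the classical fact that real symmetric matrices with a multiple eigenvalue form an algebraic set of codimension two.

\section{A bound for arbitrary fields}\label{sec:bound}

The first symmetry forces $N^2-d$ singular values of $d\varphi$ to be small at high energy.

\begin{theorem}\label{th:bound}
For every $\varepsilon\in L^1(0,T;\R)$ one has $\bar Z(R)=O(R^d)$. If $\varepsilon$ is absolutely continuous, then $\bar Z(R)=o(R^d)$.
\end{theorem}

\begin{proof}
Let $x=(H_0,\mu)\in B_1$, where $H_0$ has distinct eigenvalues $h_a$, and put $V(x)=\prod_{a<b}|h_a-h_b|$. For real antisymmetric $A$, the matrix $[A,\mu]$ is traceless, so the requirement $[A,\mu]\in\cal S^0_\R$ amounts to $N-1$ linear conditions. It thus holds on a space $\cal K$ of dimension $N(N-1)/2-(N-1)=N^2-d$.

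The singular values of $A\mapsto[A,H_0]$ are the $|h_a-h_b|$. Hence the map $A\mapsto x_A=([A,H_0],[A,\mu])$ multiplies volumes in $\cal K$ by at least $V(x)/C$. By conjugation, $d\varphi(Rx)$ sends $Rx_A$ to $[A,\varphi(Rx)]$, whose norm is at most $2\|A\|$. Therefore
\begin{equation}\label{eq:dom}
R^{N^2-d}J(Rx)\le C\,\frac{s_1\cdots s_d}{V(x)},
\end{equation}
where $s_1\ge s_2\ge\cdots$ are the singular values of $d\varphi(Rx)$. These are bounded. The function $1/V$ is integrable on $B_1$, because $V$ is the density of Lebesgue measure in eigenvalue coordinates. The first claim follows from~\eqref{eq:area}.

Let now $\varepsilon$ be absolutely continuous. For almost every $x$, the line $H_0+\R\mu$ avoids the matrices with a multiple eigenvalue. The spectral projectors $P_a(t)$ of $H(t)=H_0+\varepsilon(t)\mu$ are then absolutely continuous. We use the commutator proof of the adiabatic theorem~\cite{AE}. If $U$ is the propagator of $Rx$, then
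$$\frac d{dt}(U^*YU)=U^*(iR[H,Y]+\dot Y)U .$$
So $\int_0^tU^*[H,Y]U\to0$ as $R\to\infty$, for $Y$ of class $C^1$ and, by density, for integrable $Y$. Every integrable $M(t)$ with $P_aMP_a=0$ for all $a$ is such a commutator. The choice $M=\dot P_b$ gives $U^*P_bU\to P_b(0)$. It follows that~\eqref{eq:diff} converges to
$$-i\sum_aP_a(0)\int_0^T\tr\big(P_a(H_0'+\varepsilon\mu')\big)dt ,$$
a linear map of rank at most $N<d$. Thus $s_d\to0$, and dominated convergence in~\eqref{eq:dom} ends the proof.
\end{proof}

\section{Piecewise constant fields}\label{sec:step}

\subsection{The asymptotic law}

Let $0=t_0<\dots<t_L=T$ and $\tau_l=t_l-t_{l-1}$. In this section the field takes exactly $k\ge2$ values $e_1,\dots,e_k$. It equals $e_{j(l)}$ on $(t_{l-1},t_l)$, with $j(l)\ne j(l+1)$. We call the switch $t_l$, $0<l<L$, \emph{mirrored} if $\varepsilon(t)=\varepsilon(T-t)$ for all $t\neq t_l$ close to $t_l$. No switch is mirrored if the steps have pairwise distinct heights, or if no two switching times add up to $T$.

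We call \emph{tame} the globally subanalytic sets and maps. This class contains the semialgebraic ones and the restrictions of analytic functions to compact boxes, and it is stable under first-order definitions. We rely on the following known facts~\cite{DM,YC}.

\begin{theorem}\label{th:tame}
In a tame family of subsets of $\R^n$, the finite members have bounded cardinality. If the members lie in a fixed ball and have dimension at most $i$, their $i$-dimensional Hausdorff measures are bounded, and each meets at most $CR^i$ cubes of a grid of mesh $1/R$. The boundary of a tame subset of a tame manifold has smaller dimension than the manifold.
\end{theorem}

Our main result describes the count target by target.

\begin{theorem}\label{th:main}
Let $\kappa$ be given by~\eqref{eq:kappa}. For almost every $W$ and all $R\ge1$, one has $Z(R,W)\le CR^\kappa$, with $C$ independent of $W$. There is a bounded function $\rho\ge0$ such that
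$$R^{-\kappa}Z(R,\cdot)\longrightarrow\rho\quad\text{in }L^1(\cal U)\quad\text{as }R\to\infty .$$
If no switch is mirrored, then $\int\rho\,dW>0$.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Existence of the limit}

Let $\lambda_{j,1}(x)\le\dots\le\lambda_{j,N}(x)$ be the eigenvalues of $H_0+e_j\mu$. They define a continuous, semialgebraic, positively homogeneous map $\lambda:\cal X\to\R^{k\times N}$. Let $\cal X_0$ be the set where these $k$ spectra are simple. Its complement has codimension two, so it is connected. On $\cal X_0$, the map $\lambda$ and the spectral projectors $P_{j,a}$ are analytic. For $\theta\in\R^{k\times N}$, put
$$F(x,\theta)=F_L\cdots F_1,\quad F_l=\sum_ae^{-i\tau_l\theta_{j(l),a}}P_{j(l),a}(x).$$
Then $\varphi(Rx)=F(x,R\lambda(x))$.

\subsubsection{Dimension}
The coefficient of $z^{N-i}$ in $\det(z-H_0-e\mu)$ is a polynomial of degree at most $i$ in $e$. Its values at $e_1,\dots,e_k$ therefore lie in a space of dimension $\min(i+1,k)$. For $i=1$ the dimension drops to one, since $\tr\mu=0$. These values determine $\lambda(x)$, so
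\begin{equation}\label{eq:rank}
\dim\lambda(\cal X)\le\kappa,\qquad \operatorname{rank}d\lambda\le\kappa .
\end{equation}

\subsubsection{Compactness}
By Theorem~\ref{th:tame}, $\lambda(B_R)=R\lambda(B_1)$ meets at most $CR^\kappa$ of the cubes $\theta^0+[0,1)^{kN}$ with integer $\theta^0$. Let $n(W)$ be the number of $x\in B_R\cap\cal X_0$ such that $\varphi(x)=W$ and $\lambda(x)$ is in one given cube. We set $n(W)=0$ if there are infinitely many. In this cube, the phases that occur in $\varphi$ are
$$e^{-i\tau_l\theta^0_{j(l),a}}\,e^{-i\tau_l(\lambda_{j(l),a}(x)-\theta^0_{j(l),a})}.$$
The second factor has a bounded argument. Regard the first factors, together with $R$ and $\theta^0$, as free parameters. All the functions $n$ then belong to one tame family. They are uniformly bounded, and the boundaries of their level sets have bounded $(N^2-1)$-dimensional measure. So they are bounded in $BV(\cal U)$, see~\cite{AFP}.

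Almost every $W$ is a regular value of $\varphi$ and lies outside $\varphi(\cal X\setminus\cal X_0)$. For such $W$, $Z(R,W)$ is the sum of the numbers $n(W)$ over the cubes. Hence $R^{-\kappa}Z(R,\cdot)$ is bounded in $L^\infty\cap BV$, and relatively compact in $L^1$. It remains to show that it converges weakly.

\subsubsection{Equidistribution}
Let $D(x,\theta,R)$ be the determinant of
\begin{equation}\label{eq:L}
x'\mapsto F^*\big(\partial_xF\cdot x'+R\,\partial_\theta F\cdot d\lambda(x)x'\big).
\end{equation}
Then $R^{N^2}J(Rx)=|D(x,R\lambda(x),R)|$. By~\eqref{eq:rank},
$$D(x,\theta,R)=\sum_{i\le\kappa}R^iD_i(x,\theta).$$
The map~\eqref{eq:L} is a combination, with bounded coefficients, of the differentials of the entries of the $P_{j,a}$ and of the $R\lambda_{j,a}$. So $\sup_\theta|D_i|$ is bounded by a finite sum of absolute Jacobians of bounded semialgebraic maps $B_1\cap\cal X_0\to\R^{N^2}$. These Jacobians are integrable, by the area formula and Theorem~\ref{th:tame}.

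The functions $F$ and $D_i$ depend on $\theta$ only through the point $z(\theta)=(e^{-i\tau_l\theta_{j(l),a}})_{l,a}$ of a torus, and they are polynomials in $z,\bar z$. Let $\cal V$ be the linear span of $\lambda(\cal X)$, and let $\cal G$ be the closure of the group $z(\cal V)$. A non-trivial character of $\cal G$, evaluated at $z(R\lambda(x))$, has the form $e^{iR\omega\cdot\lambda(x)}$ with $\omega\cdot\lambda\not\equiv0$. This homogeneous function is analytic and non-constant on $\cal X_0$, so its gradient is non-zero almost everywhere. By the Riemann--Lebesgue lemma, the character tends weakly to $0$ on $B_1$. Approximating by finite sums of characters, we deduce from~\eqref{eq:area} that
\begin{equation}\label{eq:rho}
R^{-\kappa}\!\int\!\chi Z\,dW\to\frac1{|\cal U|}\int_{B_1}\!\int_{\cal G}\chi(F)\,|D_\kappa|\,dz\,dx ,
\end{equation}
where $dz$ is the Haar probability of $\cal G$. This proves the existence of $\rho$.

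The restriction to $\cal G$ does not affect the positivity of~\eqref{eq:rho}. Indeed, suppose that $\omega\cdot\lambda\equiv0$. Given $j$ and $a$, choose $x$ such that $\lambda_{j,a}=\lambda_{j,a+1}$ is the only coincidence within the $k$ spectra. To do so, prescribe $H_0+e_j\mu$ and take for $\mu$ a large multiple of a matrix of $\cal S^0_\R$ with simple spectrum. At this point $\lambda_{j,a+1}-\lambda_{j,a}$ is not differentiable, while the sum of these two eigenvalues and all the other eigenvalues are analytic. Hence $\omega_{j,a}=\omega_{j,a+1}$.

Consequently, every $\theta$ is the sum of an element of $\cal V$ and of an array whose entries depend on $j$ only. Adding such an array multiplies $F$ by a scalar and leaves $D$ unchanged. Since $D_\kappa$ is also positively homogeneous in $x$, we conclude that
\begin{equation}\label{eq:crit}
\int\rho\,dW>0\iff D_\kappa\not\equiv0\text{ on }\cal X_0\times\R^{k\times N}.
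\end{equation}

\subsection{An exponential sum attached to the field}

From now on, no switch is mirrored. Let $(\mathbf b_j)$ be the canonical basis of $\R^k$, and set
$$p_l=\sum_{l'\le l}\tau_{l'}\mathbf b_{j(l')},\qquad p=p_L,\qquad q_l=p_l-p/2 .$$
The coordinates of $q_l$ add up to $t_l-T/2$, so the $q_l$ are distinct. For real $\xi\notin\{e_j\}$, let $r(\xi)\in\R^k$ have coordinates $r_j=1/(e_j-\xi)$. These are linearly independent functions of $\xi$. For $y\in\R^k$, define
$$f_\xi(y)=\sum_{l=1}^Lr_{j(l)}\big(e^{iq_{l-1}\cdot y}-e^{iq_l\cdot y}\big)=\sum_{l=0}^Lc_le^{iq_l\cdot y}.$$
Here $c_l=r_{j(l+1)}-r_{j(l)}\ne0$, with the convention $r_{j(0)}=r_{j(L+1)}=0$. We write $f_\xi=g_\xi+is_\xi$ with $g_\xi,s_\xi$ real.

Let $\Pi=p^\perp$. In the next lemma, vectors of $\R^k$ that occur as coefficients are regarded as linear forms on $\Pi$, that is, modulo $p$. A coefficient of an exponential sum is \emph{extreme} if its frequency is a vertex of the convex hull of the frequencies.

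\begin{lemma}\label{lem:sum}
The following holds for all but finitely many $\xi$.
\begin{enumerate}
\item The frequencies of $g_\xi$ form a set $Q$ that does not depend on $\xi$ and spans $\R^k$ modulo $p$.
\item If $k\ge3$, then $\nabla s_\xi\wedge\nabla g_\xi$ has an extreme coefficient that is a non-zero multiple of $\mathbf b_j\wedge\mathbf b_{j'}$, where $j\ne j'$ do not depend on $\xi$.
\item If $k=2$, then $g_\xi\nabla s_\xi-s_\xi\nabla g_\xi\not\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All coefficients are rational in $\xi$, so it suffices to see which ones vanish identically.

1) For $0<l<L$, the coefficient of the frequency $q_l$ in $2g_\xi$ is $c_l$, or $c_l+c_{l'}$ if some $q_{l'}$ equals $-q_l$. In the second case $t_{l'}=T-t_l$, and $c_l+c_{l'}\equiv0$ would force $j(l)=j(l'+1)$ and $j(l+1)=j(l')$. The switch $t_l$ would be mirrored. So $Q$ contains $q_1,\dots,q_{L-1}$. Together with $p$, they span the differences $q_l-q_{l-1}=\tau_l\mathbf b_{j(l)}$.

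2) Put $\sigma_{l,l'}=(p-p_l)+p_{l'}$. Then
$$2i\nabla s_\xi\wedge\nabla g_\xi=\sum_{l,l'}c_lc_{l'}\,q_l\wedge q_{l'}\,e^{i(p-\sigma_{l,l'})\cdot y}.$$
Terms with $l=L$ or $l'=0$ vanish modulo $p$. We look for the smallest remaining $\sigma_{l,l'}$ with respect to a generic linear form with positive coefficients. Note that $\mathbf b_j\wedge\mathbf b_{j'}\ne0$ modulo $p$ for $j\ne j'$, because $k\ge3$.

If $j(1)\ne j(L)$, the minimum is attained only at $(L-1,1)$, with a coefficient that is a non-zero multiple of $\mathbf b_{j(1)}\wedge\mathbf b_{j(L)}$. If $j(1)=j(L)$, this term vanishes, and only $(L-1,2)$ and $(L-2,1)$ compete. Their coefficients are
\begin{gather*}
-c_{L-1}c_2\tau_L\tau_2\,\mathbf b_{j(1)}\wedge\mathbf b_{j(2)},\\
c_{L-2}c_1\tau_1\tau_{L-1}\,\mathbf b_{j(1)}\wedge\mathbf b_{j(L-1)}.
\end{gather*}
We are done unless they have the same frequency. In that case $j(2)=j(L-1)$, $\tau_2=\tau_{L-1}$ and $c_{L-1}=-c_1$, so their sum is
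$$c_1\tau_2(\tau_Lc_2+\tau_1c_{L-2})\,\mathbf b_{j(1)}\wedge\mathbf b_{j(2)} .$$
The coefficient of $r_{j(2)}$ in the parenthesis is $\tau_1-\tau_L$. It is not zero, since $t_1$ is not mirrored.

3) In the same way,
$$2(g_\xi\nabla s_\xi-s_\xi\nabla g_\xi)=\sum_{l,l'}c_lc_{l'}(q_l+q_{l'})e^{i(p-\sigma_{l,l'})\cdot y}.$$
The term $(L,0)$ vanishes modulo $p$. The competing terms $(L,1)$ and $(L-1,0)$ do not. They have different frequencies, for otherwise $j(1)=j(L)$ and $\tau_1=\tau_L$, and $t_1$ would be mirrored since $k=2$.
\end{proof}

\subsection{Positivity of the limit}

We assume that $D_\kappa\equiv0$ and derive a contradiction, which by~\eqref{eq:crit} proves Theorem~\ref{th:main}. We pass twice to a limit in the polynomial $R\mapsto D(x,\theta,R)$. The degree cannot increase in a limit, but the final polynomial will have degree $\kappa$.

We write $\theta_a\in\R^k$ for the columns of $\theta$, $y_{ab}=\theta_a-\theta_b$, $\mathbf 1=(1,\dots,1)$ and $\mathbf e=(e_1,\dots,e_k)$. We denote by $E_a$ the space of vectors of $\R^N$ with zero sum and support in $\{a,\dots,N\}$.

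\subsubsection{Weak coupling}
Let $h$ and $m$ be real diagonal matrices, with $\tr m=0$ and $m_{ab}=m_a-m_b>0$ for $a<b$. Suppose that no $\xi_{ab}=-(h_a-h_b)/m_{ab}$ is a value of the field. By Horn's theorem~\cite{Horn}, there is an orthogonal $O$ with $OmO^T\in\cal S^0_\R$. We work in the basis formed by the columns of $O$. In this basis $x=(h+G,m)$ belongs to $\cal X_0$ for small $G\in\cal S_\R^0$.

For each $j$, we label the eigenvalues after the diagonal entries to which they are close, which only permutes the entries of $\theta$. Perturbation theory gives
$$\lambda_{j,a}=h_a+e_jm_a+\sum_{b\ne a}\frac{G_{ab}^2}{h_a-h_b+e_j(m_a-m_b)}+O(|G|^3),$$
$$(F_l)_{ab}=G_{ab}\,\frac{e^{-i\tau_l\theta_{j(l),a}}-e^{-i\tau_l\theta_{j(l),b}}}{m_{ab}(e_{j(l)}-\xi_{ab})}+O(|G|^2)$$
for $a<b$. Near the diagonal matrices, we use the coordinates $(\phi,Y)\mapsto e^{-i\phi/2}e^Ye^{-i\phi/2}$ on $\cal U$, with $\phi$ real diagonal and $Y$ anti-Hermitian with zero diagonal. Let $A$ be real antisymmetric. Multiplying the $F_l$, we find that $e^AFe^{-A}$ has coordinates
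\begin{equation}\label{eq:chart}
\begin{aligned}
\phi_a&=p\cdot\theta_a,\\
Y_{ab}&=\frac{G_{ab}}{m_{ab}}f_{\xi_{ab}}(y_{ab})+2iA_{ab}\sin\frac{p\cdot y_{ab}}2 ,
\end{aligned}
\end{equation}
up to analytic terms of second order in $(G,A)$.

We extend~\eqref{eq:L} to all $(H_0',\mu')\in\cal S_\R^2$ with $\tr\mu'=0$, and we append the output $\diag(O\mu'O^T)\in E_1$, whose kernel is $\cal X$. This multiplies the determinant by a non-zero constant. Since the $m_a$ are distinct, every such direction has a unique expression
$$H_0'=h'+G'+[A,h+G],\qquad\mu'=m'+[A,m],$$
with $h',m'$ diagonal, $\tr m'=0$ and $G'\in\cal S^0_\R$. The part that involves $A$ conjugates $F$ and does not move $\lambda$. For $a<b$, set
\begin{gather*}
G_{ab}=\delta\sqrt{m_{ab}}\,\gamma_{ab},\qquad G'_{ab}=\delta\sqrt{m_{ab}}\,u_{ab},\\
A_{ab}=\delta\alpha_{ab}/\sqrt{m_{ab}},\quad h'=\delta^2\eta,\quad m'=\delta^2\nu,\quad R=S/\delta^2 .
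\end{gather*}
Here $\gamma$ is a parameter, and $\eta\in\R^N$, $\nu\in E_1$, $u$ and $\alpha$ are the variables. As $\delta\to0$, the $a$-th column of $R\,d\lambda(x)x'$ tends to $S\vartheta_a$, where
\begin{align*}
\vartheta_a={}&\eta_a\mathbf 1+\nu_a\mathbf e+2\sum_{b>a}\gamma_{ab}u_{ab}\,r(\xi_{ab})\\
&-2\sum_{b<a}\gamma_{ba}u_{ba}\,r(\xi_{ba}).
\end{align*}
Differentiate~\eqref{eq:chart} and normalize the outputs by factors independent of $S$. The extended map converges to the one with outputs
\begin{gather}
S\,p\cdot\vartheta_a,\label{eq:o1}\\
fu_{ab}+S\gamma_{ab}\nabla f\cdot(\vartheta_a-\vartheta_b)+2i\alpha_{ab}\sin\frac{p\cdot y_{ab}}2,\label{eq:o2}\\
\Big(\sum_{a<b}\sqrt{m_{ab}}\,\alpha_{ab}O_{ia}O_{ib}\Big)_{1\le i\le N}\in E_1,\label{eq:o3}
\end{gather}
where $f$ and $\nabla f$ stand for $f_{\xi_{ab}}(y_{ab})$ and $\nabla f_{\xi_{ab}}(y_{ab})$. By our assumption, its determinant has degree less than $\kappa$ in $S$.

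\subsubsection{Separated slopes}
Let $\xi_1,\dots,\xi_N$ be numbers for which Lemma~\ref{lem:sum} holds. Take $h_a=-M^{N-a}\xi_a$ and $m_a=M^{N-a}-\frac1N\sum_bM^{N-b}$. Let $M\to\infty$ along a sequence for which $O$ converges. Then $\xi_{ab}\to\xi_a$ for $a<b$, and the relations $\sum_aO_{ia}^2m_a=0$ give $O_{i1}^2\to1/N$. After division by $M^{(N-1)/2}$, the output~\eqref{eq:o3} tends to $(O_{i1}\sum_{b>1}\alpha_{1b}O_{ib})_i$. This is an invertible function of the $\alpha_{1b}$ alone.

Each remaining $\alpha_{ab}$ occurs in one output only, the imaginary part of~\eqref{eq:o2}. We can thus remove all the variables $\alpha$, at the cost of the factors $\sin(p\cdot y_{ab}/2)$ with $2\le a<b$. Write $g_a=g_{\xi_a}$ and $s_1=s_{\xi_1}$. We are left with~\eqref{eq:o1} and
\begin{gather}
g_a(y_{ab})u_{ab}+S\gamma_{ab}\nabla g_a(y_{ab})\cdot(\vartheta_a-\vartheta_b),\label{eq:o4}\\
s_1(y_{1b})u_{1b}+S\gamma_{1b}\nabla s_1(y_{1b})\cdot(\vartheta_1-\vartheta_b),\label{eq:o5}
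\end{gather}
for $a<b$ and for $b>1$ respectively.

Let $\pi$ be the projection onto $\Pi$ along $\mathbf 1$. The outputs~\eqref{eq:o1} eliminate $\eta$, contribute a factor $(ST)^N$, and replace $\vartheta_a$ by $\pi\vartheta_a$ in~\eqref{eq:o4} and~\eqref{eq:o5}. We put $v_0=\pi\mathbf e\ne0$ and $v_a=\pi r(\xi_a)$. It suffices to show that the determinant of the remaining system in $(\nu,u)$ has a coefficient of $S^{\kappa-N}$ that is not identically zero in $\theta$. Indeed, this coefficient and the sine factors are analytic, so their product is then non-zero for some $\theta$.

\subsubsection{Two values}
If $k=2$, take $\gamma_{1b}=1$ and the other $\gamma_{ab}=0$. For $a\ge2$, the outputs~\eqref{eq:o4} give the factors $g_a(y_{ab})\not\equiv0$. Since $\Pi$ is a line, $\pi\vartheta_a=\tilde\nu_av_0$, where $\tilde\nu\in E_1$ differs from $\nu$ by a linear function of $u$. In the variables $(u_{1b},\tilde\nu_1-\tilde\nu_b)$, the rest of the system splits into $N-1$ blocks of size two, with determinants
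$$S\,(g_1\nabla s_1-s_1\nabla g_1)(y_{1b})\cdot v_0 .$$
By Lemma~\ref{lem:sum}, the degree is $N-1=\kappa-N$, as required.

\subsubsection{Three values or more}
Let $K=\min(k-2,N-1)$. Take $\gamma_{ab}=1$ for $a\le K$ and $\gamma_{ab}=0$ otherwise. The outputs~\eqref{eq:o4} with $a>K$ again give factors $g_a(y_{ab})\not\equiv0$. The remaining system has size
$$N-1+\sum_{a=1}^K(N-a)=\kappa-N .$$
Its coefficient of $S^{\kappa-N}$ is the determinant $\cal D(\theta)$ of the linear forms
\begin{gather*}
\nabla s_1(y_{1b})\cdot\pi(\vartheta_1-\vartheta_b),\qquad b>1,\\
\nabla g_a(y_{ab})\cdot\pi(\vartheta_a-\vartheta_b),\qquad a\le K,\ b>a .
\end{gather*}

Take $w_0=\mathbf b_j$ and $w_1=\mathbf b_{j'}$ as in Lemma~\ref{lem:sum}. Since $K+1\le k-1$, there are vertices $w_2,\dots,w_K$ of the convex hull of $Q$ such that $w_0,\dots,w_K$ are independent modulo $p$. The determinant $\cal D$ is linear in each $(\nabla s_1\wedge\nabla g_1)(y_{1b})$, and in each $\nabla g_a(y_{ab})$ with $a\ge2$. In its expansion, consider the term that takes from these factors the extreme coefficients proportional to $w_0\wedge w_1$ and to $w_a$ respectively.

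No other term has the same frequency. Indeed, the frequency in $\theta_1$ is a sum of $N-1$ frequencies of $\nabla s_1\wedge\nabla g_1$, and it equals $N-1$ times a vertex only if all of them equal this vertex. The frequency in $\theta_2$ then determines the terms taken from the $\nabla g_2(y_{2b})$, and so on. It is therefore enough to prove that the determinant is non-zero when $\nabla s_1$ is replaced by $w_0$ and each $\nabla g_a$ by $w_a$.

For $1\le c\le K$, let $\Gamma_c=(w_{a'}\cdot v_a)_{0\le a',a\le c}$. We choose $\xi_1,\dots,\xi_K$ successively so that every $\Gamma_c$ is invertible. This is possible because $\det\Gamma_c$ is a linear form in $v_c$, namely a combination of $w_0,\dots,w_c$, and this combination is non-trivial. For $c=1$, the reason is that $w_0\cdot v_0-w_1\cdot v_0=e_j-e_{j'}\ne0$. For $c>1$, the coefficient of $w_c$ is $\det\Gamma_{c-1}$. Finally, the vectors $\pi r(\xi)$ span $\Pi$ when $\xi$ runs over any infinite set.

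Put $E_0=E_1$. The array with columns $\pi\vartheta_a$ equals $\sum_{a=0}^Kv_a\otimes z^a$. Here $z^0=\nu$, and for $a\ge1$ the vector $z^a\in E_a$ has entries $-2u_{ab}$ at the places $b>a$. The $z^a\in E_a$ can thus be taken as variables. All our linear forms vanish if and only if
$$\sum_{a=0}^K(w_{a'}\cdot v_a)\,z^a\perp E_{a'},\qquad 0\le a'\le K .$$
Let $z^a_c$ be the orthogonal projection of $z^a$ on $E_c\cap E_{c+1}^\perp$ if $1\le c<K$, and on $E_K$ if $c=K$. Then $z^a_c=0$ for $a>c$, and the relations with $a'\le c$ read $\Gamma_c(z^0_c,\dots,z^c_c)^T=0$. So all the $z^a$ vanish. Hence $\cal D\not\equiv0$, and the proof of Theorem~\ref{th:main} is complete.

\begin{remark}
The exponent $\kappa$ counts the independent eigenvalues that the field can see. These lie on the intersection of the plane curve $\det(z-H_0-e\mu)=0$ with $k$ parallel lines. Plane curves of degree $N$ depend on $d+1$ parameters, and the condition $\tr\mu=0$ removes one.
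\end{remark}

\section{Smooth fields and two levels}\label{sec:smooth}

We now take $N=2$, so that $d=4$. Consider a value $e$ that the field takes exactly twice, at times $t_1<t_2$ in $(0,T)$ where $\dot\varepsilon\ne0$. Let $\cal E$ be the set of such values. The two times cut $[0,T]$ into intervals $I_0,I_1,I_2$. We put
$$\psi_l(e)=\int_{I_l}(\varepsilon-e)\,dt,\qquad P_l=\exp\Big(-\frac{\pi\gamma}{|\dot\varepsilon(t_l)|}\Big),$$
$$\Lambda(e)=\int_0^\infty\sqrt{P_1(1-P_1)P_2(1-P_2)}\;d\gamma ,$$
and we denote by $w(e)$ the Wronskian of $\psi_0,\psi_1,\psi_2$.

\begin{theorem}\label{th:smooth}
Let $N=2$, and let $\varepsilon\in C^3([0,T])$ have finitely many critical points. Then $\bar Z(R)=O(R^3\log R)$. If moreover all but finitely many values are taken at most twice, then
\begin{equation}\label{eq:const}
\lim_{R\to\infty}\frac{\bar Z(R)}{R^3\log R}=\frac{8T}{3\pi^4}\int_{\cal E}\frac{|w(e)|\,\Lambda(e)}{1+e^2}\,de .
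\end{equation}
\end{theorem}

\subsection{Proof of the upper bound}

With the Pauli matrices, write $H_0=h_0Id+\omega\sigma_1+h\sigma_3$ and $\mu=m\sigma_1$. The coordinates $(h_0,\omega,h,m)$ are orthonormal, and $|\cal U|=2\pi^3$. We regard the matrices $n_i=U^*\sigma_iU$ as an orthonormal frame of $\R^3$. By~\eqref{eq:diff},
\begin{equation}\label{eq:J2}
J=T\,\Big|\det\Big(\int_0^Tn_1,\int_0^T\varepsilon n_1,\int_0^Tn_3\Big)\Big| .
\end{equation}
Let $\Delta=\omega+m\varepsilon$ and $(\Delta,h)=\Omega(\cos\beta,\sin\beta)$, with $h\ne0$ and $\Omega>0$. Set
$$\nu=\cos\beta\,n_1+\sin\beta\,n_3,\quad\zeta=-\sin\beta\,n_1+\cos\beta\,n_3-in_2 .$$
Equation~\eqref{eq:schrod} gives $\dot n_2=2(hn_1-\Delta n_3)=-2\Omega\,\Re\zeta$ and
\begin{equation}\label{eq:frame}
\dot\nu=\dot\beta\,\Re\zeta,\qquad\dot\zeta=2i\Omega\zeta-\dot\beta\nu .
\end{equation}
On $B_R$, the function $\Delta$ and its first three derivatives are $O(R)$. Since $\Delta$ has a bounded number of intervals of monotonicity,
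\begin{equation}\label{eq:var}
\int_0^T|\dot\beta|\le C,\qquad\int_0^T\frac{|\dot\Delta|}{\Omega^{i+1}}\le\frac C{|h|^i}\quad(i\ge1).
\end{equation}

We first bound the third vector in~\eqref{eq:J2}. With $\ell=\sqrt{h^2+R}$, we have $(\Delta^2+\ell^2)n_3=\Delta(hn_1-\dot n_2/2)+\ell^2n_3$. Integrating the term in $\dot n_2$ by parts, we get
\begin{equation}\label{eq:n3}
\int_0^Tn_3=\int_0^T\frac{h\Delta n_1+\ell^2n_3}{\Delta^2+\ell^2}\,dt+O(1/\ell).
\end{equation}
The integrand is $O(\ell/\sqrt{\Delta^2+\ell^2})$, and $R/\ell\le\ell$. Hence
\begin{equation}\label{eq:n3b}
\int_{-R}^R\Big|\int_0^Tn_3\Big|\,d\omega\le C\ell\log\frac{4R}\ell .
\end{equation}

Next we show that the first two vectors are almost parallel when $|h|\gg\sqrt R$. For $b$ of class $C^1$, \eqref{eq:frame} and an integration by parts give
\begin{equation}\label{eq:ibp}
\Big|\int_0^tb\,\zeta\Big|\le C\sup\Big|\frac b\Omega\Big|+C\int_0^T\Big|\frac d{dt}\frac b\Omega\Big| .
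\end{equation}
For $b=\sin\beta$ and $b=\varepsilon\sin\beta$, the right-hand side is $O(1/|h|)$. Now let $b_0=\dot\beta/(2\Omega)=-h\dot\Delta/(2\Omega^3)$. Then $\int|b_0|=O(1/|h|)$ and $\frac d{dt}(\nu+b_0n_2)=-\dot b_0\,\Im\zeta$. Moreover,
$$\Big|\frac{\dot b_0}\Omega\Big|\le\frac{CR^2}{h^4},\qquad\Big|\frac d{dt}\frac{\dot b_0}\Omega\Big|\le\frac{CR}{|h|^3}+\frac{CR^2|\dot\Delta|}{\Omega^5}.$$
By~\eqref{eq:var} and~\eqref{eq:ibp}, the vector $\nu+b_0n_2$ is constant up to $O(R^2/h^4)$. Since $n_1=\cos\beta\,\nu-\sin\beta\,\Re\zeta$, it follows that
\begin{equation}\label{eq:cross}
\Big|\int_0^Tn_1\times\int_0^T\varepsilon n_1\Big|\le C\min\Big(1,\frac1{|h|}+\frac{R^2}{h^4}\Big).
\end{equation}

We multiply~\eqref{eq:n3b} by~\eqref{eq:cross} and integrate in $h,m,h_0$. The region $|h|\le\sqrt R$ contributes $O(R^3\log R)$ to $\bar Z$. For $A\ge1$, the region $|h|\ge A\sqrt R$ contributes at most
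\begin{equation}\label{eq:tail}
CR^3+CA^{-2}R^3\log R ,
\end{equation}
with $C$ independent of $A$. This proves the upper bound.

\subsection{Proof of the asymptotic formula}

Put $(h_0,\omega,m)=R(\tilde h_0,\tilde\omega,\tilde m)$ and $h=\sqrt R\,\tilde h$. Then $\bar Z/(R^3\log R)$ is the integral of $\tilde J=\sqrt R\,J/(2\pi^3\log R)$ in the new variables. By~\eqref{eq:tail}, we may restrict $\tilde h$ to a bounded interval, and afterwards let this interval increase to $\R$. On such an interval, \eqref{eq:n3} gives
$$\tilde J\le C+C\int_0^Tk_R(\tilde\omega+\tilde m\varepsilon(t))\,dt,$$
where $k_R(y)=(y^2+1/R)^{-1/2}/\log R$. The kernels $k_R$ are bounded in $L^1_{loc}$ for $R\ge2$. For $\tilde m\ne0$, the image of $dt$ under $\tilde m\varepsilon$ has a density. So this bound is uniformly integrable in $\tilde\omega$, with an integral bounded independently of $\tilde m$. It thus suffices to find the weak limit of $\tilde J$.

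Fix $\tilde m\tilde h\ne0$, and suppose that $e=-\tilde\omega/\tilde m$ is a regular value, different from $\varepsilon(0)$ and $\varepsilon(T)$, that is taken at most twice. The times $t_l$ at which $\varepsilon=e$ cut $[0,T]$ into intervals $I_l$. Let $\nu_l$ be the value of $n_1$ at the midpoint of $I_l$.

Consider the windows $|t-t_l|\le A/\sqrt R$. Outside them, both $\sin\beta$ and $\int|\dot\beta|$ are $O(1/A)$. By~\eqref{eq:frame}, the vectors $\nu$, $e^{-2i\int\Omega}\zeta$ and $n_1$ are then constant up to $O(1/A)$ on each remaining interval. We let $R\to\infty$ and then $A\to\infty$. Since $\psi_l'=-|I_l|$, we obtain
\begin{gather*}
\int_0^Tn_1=-\sum_l\psi_l'\nu_l+o(1),\\
\int_0^T(\varepsilon-e)n_1=\sum_l\psi_l\nu_l+o(1).
\end{gather*}
The integral of $h\Delta/(\Delta^2+\ell^2)$ over a fixed small interval to the right of $t_l$ is asymptotic to $h\log R/(2m\dot\varepsilon(t_l))$, and the sign is opposite on the left. The windows, the term $\ell^2n_3$ and the remainder in~\eqref{eq:n3} are $O(R^{-1/2})$ for fixed $A$. As $dt_l/de=1/\dot\varepsilon(t_l)$, this yields
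$$\frac{\sqrt R}{\log R}\int_0^Tn_3=\frac{\tilde h}{2\tilde m}\sum_l\psi_l''\nu_l+o(1).$$
If $e$ is taken less than twice, there are at most two vectors $\nu_l$, and $\tilde J\to0$. If $e\in\cal E$, then
\begin{equation}\label{eq:Jlim}
\tilde J=\frac T{2\pi^3}\,\frac{|\tilde h|}{2|\tilde m|}\,|w(e)|\,|\det(\nu_0,\nu_1,\nu_2)|+o(1).
\end{equation}

Inside a window, use the time $s=\sqrt R(t-t_l)$. The traceless part of the Hamiltonian converges to $\tilde m\dot\varepsilon(t_l)s\,\sigma_1+\tilde h\sigma_3$. For this model $\dot\beta$ is integrable on $\R$, so the frame $(\nu,e^{-2i\int_0^s\Omega}\zeta)$ has limits at $\pm\infty$. The Landau--Zener formula~\cite{Zener} states that $\nu(-\infty)\cdot\nu(+\infty)=1-2P_l$, with $\gamma=\tilde h^2/|\tilde m|$. Thus the sine of the angle between $\nu_{l-1}$ and $\nu_l$ tends to $2\sqrt{P_l(1-P_l)}$. On $I_1$, the frames attached to $t_1$ and $t_2$ differ by a rotation about $\nu$ of angle $\Psi_R=2\int_{I_1}\Omega\,dt$. Therefore
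\begin{multline*}
|\det(\nu_0,\nu_1,\nu_2)|\\=4\sqrt{P_1(1-P_1)P_2(1-P_2)}\,|\sin(\Psi_R+\Psi_*)|+o(1),
\end{multline*}
where $\Psi_*$ depends only on $(e,\tilde m,\tilde h)$.

For fixed $e$ and $\tilde h$, the phase $\Psi_R$ is convex in $\tilde m$, and $|\partial_{\tilde m}\Psi_R|\ge R/C$ on compact intervals that avoid $0$. An integration by parts shows that $e^{in\Psi_R}$ tends weakly to $0$ for every integer $n\ne0$. So $|\sin(\Psi_R+\Psi_*)|$ tends weakly to its mean $2/\pi$.

It remains to integrate~\eqref{eq:Jlim}. We have $d\tilde\omega=|\tilde m|\,de$. Taking both signs of $\tilde h$ into account, $|\tilde h|\,d\tilde h/(2|\tilde m|)$ becomes $d\gamma/2$. Finally, the integral of $|\tilde m|$ over $\tilde h_0^2+(1+e^2)\tilde m^2\le1$ is $4/(3(1+e^2))$. The constants multiply to $\frac T{2\pi^3}\cdot\frac8\pi\cdot\frac12\cdot\frac43=\frac{8T}{3\pi^4}$, which gives~\eqref{eq:const}.

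\section{Examples}\label{sec:ex}

\subsection{Step fields}

The table lists the exponent $\kappa(N,k)$ in small dimensions. Its last column is the general exponent $d$.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline $N$&$N^2$&$k=2$&$k=3$&$k=4$&$k=5$&$k\ge6$\\
\hline 2&4&3&4&4&4&4\\
\hline 3&9&5&7&8&8&8\\
\hline 4&16&7&10&12&13&13\\
\hline 5&25&9&13&16&18&19\\
\hline
\end{tabular}
\end{center}
\end{table}

The first test of~\cite{LRST} uses $N=5$ and the samples $\varepsilon_n=\sin(n\pi/5)$, $0\le n<100$, of $\sin t$ on $[0,20\pi]$. Holding each sample during one time step gives a step field with five values. No switch is mirrored, because
$$\varepsilon_n-\varepsilon_{99-n}=2\sin\frac{(2n+1)\pi}{10}\cos\frac\pi{10}\ne0 .$$
For the exact dynamics~\eqref{eq:schrod} of this field, $\bar Z(R)$ is therefore asymptotic to a positive multiple of $R^{18}$. For $N=2$, the same step field gives the order $R^4$, whereas the sine itself gives $O(R^3\log R)$. Sampling the field thus changes the order of growth.

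\subsection{One period of the sine}

Let $N=2$, $T=2\pi$ and $\varepsilon(t)=\sin t$. For $0<e<1$,
$$\psi_0+\psi_1+\psi_2=-2\pi e,\qquad\psi_2-\psi_0=-2-\pi e,$$
and $\psi_1''=2/\sqrt{1-e^2}$. Hence $|w(e)|=4\pi/\sqrt{1-e^2}$. Moreover $P_1=P_2$, so $\Lambda(e)=\sqrt{1-e^2}/(2\pi)$. The same formulas for $|w|$ and $\Lambda$ hold for $-1<e<0$ by symmetry. The integral in~\eqref{eq:const} equals $\pi$, and
$$\bar Z(R)\sim\frac{16}{3\pi^2}\,R^3\log R .$$

\begin{remark}
Some cases are not settled here. For a non-symmetric step field with a mirrored switch, Theorem~\ref{th:main} gives the upper bound and the convergence, but we have not shown that $\rho\ne0$. For smooth fields and $N\ge3$, we only prove the bound $o(R^d)$.
\end{remark}

\end{document}
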